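\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\hPhi}{\hat{\Phi}}
\newcommand{\hPsi}{\hat{\Psi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Randomized Frank-Wolfe for Logarithmic Losses:\\ Poisson Phase Retrieval at a Nearly Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convex relaxation of maximum-likelihood phase retrieval under Poisson noise. Odor et al.\ proved that the Frank-Wolfe algorithm solves it at the rate $O(1/t)$, with a constant that is a high-degree polynomial in the size and conditioning of the data. Zhao and Freund later obtained $O(M^2/t)$, where $M$ is the total photon count plus the range of the linear part of the loss. We give a Frank-Wolfe-type algorithm whose expected error for a signal of dimension $p$ is $O(M \log p / t)$, after $O(\log^2 p)$ initial iterations. Each iteration adds a matrix of rank at most three, found by the power method or the Lanczos method. The bound holds for arbitrary measurements, and is optimal up to the factor $\log p$ among methods that add bounded rank per iteration. Error $\delta M$ is reached with $\tilde{O}(\delta^{-3/2})$ matrix-vector products. In contrast, the standard Frank-Wolfe algorithm can need $\Omega(p)$ iterations for a constant $\delta$, whatever its step sizes.
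\end{abstract}

\section{Introduction}

An optical sensor counts photons, and so records the intensity of a wave but not its phase. Recovering a signal $x^\natural \in \mathbb{C}^p$ from such data is known as phase retrieval. In the Poisson model, the counts $y_1, \ldots, y_n$ are independent Poisson variables with means $|a_i^H x^\natural|^2$, for known vectors $a_i \in \mathbb{C}^p$.

Building on PhaseLift \cite{CSV}, Odor et al.\ \cite{Odor} estimate $x^\natural (x^\natural)^H$ by solving
\begin{equation}
\min_{X \in \cC} \ \sum_{i=1}^n \left[ a_i^H X a_i - y_i \log ( a_i^H X a_i ) \right], \qquad
\cC := \{ X \in \mathbb{C}^{p \times p} : X \succeq 0, \ \Tr X \leq c \}. \label{eq_pr}
\end{equation}
In imaging, $p$ can be in the millions, which rules out dense $p \times p$ iterates. The Frank-Wolfe algorithm needs only low-rank updates and matrix-vector products. The main theorem of \cite{Odor} says that it converges on \eqref{eq_pr} at the rate $O(1/t)$, although the gradient of the loss is unbounded on $\cC$.

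The loss is a sum over photons, so it is natural to measure the error relative to the total count. On this scale, the available guarantees have one of two drawbacks.
\begin{enumerate}
\item For Frank-Wolfe-type methods, the number of iterations guaranteed to reach a fixed relative accuracy grows at least linearly with the number of photons \cite{Odor,Shinde,ZF}.
\item For multiplicative gradient methods this number is only $O(\log p)$, but each iteration computes the logarithm and the exponential of a dense matrix \cite{LCL,ZhaoGMG}.
\end{enumerate}
Section~\ref{sec_review} gives the details. It also shows that a better analysis or step size cannot give the standard Frank-Wolfe algorithm an iteration count sublinear in $p$.

This paper removes both drawbacks at once. We keep the Frank-Wolfe update and a predetermined step size, and change how the direction is found: we apply a power of an averaged gradient to three Gaussian vectors. Theorem~\ref{thm_main} bounds the expected relative error of the last iterate by $O(\log p / t)$, with an absolute constant, for the whole class of losses treated in \cite{Odor}. We know of no earlier Frank-Wolfe-type method for this class whose iteration count, at a given relative accuracy, is polylogarithmic in the dimension and independent of the data.

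\section{Poisson Phase Retrieval over Density Matrices} \label{sec_formulation}

All square matrices below are Hermitian, and $\ip{A}{B} := \Tr(AB)$. We write $\norm{\cdot}$, $\norm{\cdot}_*$, $\norm{\cdot}_F$ and $\norm{\cdot}_\ell$ for the spectral, nuclear, Frobenius and Schatten $\ell$-norms.

Like \cite{Odor}, we work with the more general problem
\begin{equation}
g^\star := \min_{X \in \cC} g(X), \qquad g(X) := \ip{\Psi}{X} - \sum_{i=1}^n \eta_i \log \ip{\Phi_i}{X}. \label{eq_g}
\end{equation}
Here $\Psi$ is arbitrary, and the $\Phi_i$ are non-zero and positive semi-definite. The weights $\eta_i \geq 0$ are real numbers, not all zero, and terms of weight zero are omitted. Problem \eqref{eq_pr} is the case $\Phi_i = a_i a_i^H$, $\Psi = \sum_i \Phi_i$, $\eta_i = y_i$. The real symmetric version of \eqref{eq_g} is also covered: if the data are real, replacing $X$ by its real part preserves feasibility and the value of $g$, and at most doubles the rank.

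One slack coordinate turns the trace constraint into an equality. Let $d := p + 1$ and
\[
\cD := \{ Z \in \mathbb{C}^{d \times d} : Z \succeq 0, \ \Tr Z = 1 \}.
\]
Let $X(Z)$ be $c$ times the leading $p \times p$ block of $Z$. This map sends $\cD$ onto $\cC$. Put $\hPhi_i := \diag(c\Phi_i, 0)$, $\hPsi := \diag(c\Psi, 0)$ and $H := \lambda_{\max}(\hPsi) I - \hPsi \succeq 0$. Then $g(X(Z)) = \lambda_{\max}(\hPsi) - F(Z)$, where
\begin{equation}
F(Z) := \ip{H}{Z} + \sum_{i=1}^n \eta_i \log \ip{\hPhi_i}{Z}, \qquad
\nabla F(Z) = H + \sum_{i=1}^n \frac{\eta_i \hPhi_i}{\ip{\hPhi_i}{Z}}. \label{eq_F}
\end{equation}
Thus we have to maximize over $\cD$ a concave function with a positive semi-definite gradient.

\section{The Scale of the Problem} \label{sec_scale}

Apart from the dimension, our bounds depend on the data only through
\[
M := N + R, \qquad \text{where} \quad N := \sum_{i=1}^n \eta_i, \quad R := \max_{X \in \cC} \ip{\Psi}{X} - \min_{X \in \cC} \ip{\Psi}{X} = \norm{H}.
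\]
This is also the parameter used in \cite{ZF}. Any upper bound on $\lambda_{\max}(\hPsi)$ can be used to define $H$; the guarantees then hold with $R := \norm{H}$.

For phase retrieval, let $A \in \mathbb{C}^{n \times p}$ have rows $a_i^H$. The rule of thumb in \cite{Odor} is $c = N/n$, which gives
\[
M = N \left( 1 + \norm{A}^2 / n \right).
\]
So $M$ is of the order of the photon count when $\norm{A}^2 = O(n)$. For example, in the coded diffraction model \cite{CLS}, $A$ consists of $n/p$ blocks, each an unnormalized Fourier matrix times a diagonal mask. If the mask entries have modulus at most $b$, then $A^H A$ is diagonal with entries at most $b^2 n$, and $M \leq (1 + b^2) N$.

\section{Review of Existing Guarantees} \label{sec_review}

The standard Frank-Wolfe algorithm \cite{FW,Jaggi} picks a minimizer $V_t$ of $\ip{\nabla g(X_t)}{\cdot}$ over $\cC$, and sets $X_{t+1} = (1 - \tau_t) X_t + \tau_t V_t$. Theorem~5.1 of \cite{Odor} takes $\tau_t = 2/(t+3)$. The constant in its $O(1/t)$ bound is at least of order $(n \max_i \eta_i)^6 (\bar{\mu} / \underline{\mu})^8$, where $\bar{\mu} = c \max_i \norm{\Phi_i}$ and $\underline{\mu} = \min_i \ip{\Phi_i}{X_0}$. For \eqref{eq_pr} with $X_0 = cI/p$, the ratio $\bar{\mu}/\underline{\mu}$ is at least $p$.

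Later analyses rely on self-concordance \cite{CBP,Dvu,ZF}. The strongest bound we know that is free of condition numbers is due to Zhao and Freund \cite{ZF}. If the non-zero weights are at least one, their adaptive step size reaches error $\epsilon$ in
\[
O \left( (h_0 + M) \log h_0 + M^2 / \epsilon \right)
\]
iterations, where $h_0$ is the initial error. For $\epsilon = \delta M$, the last term is $M/\delta$. Shinde, Narayanan and Saunderson \cite{Shinde} extend this analysis to inexact eigenvector computations. Rates faster than $1/t$ are known for smooth objectives under growth or sharpness conditions \cite{Garber,Pokutta,WPP}. Those results depend on the conditioning of the instance, and are not uniform over the class \eqref{eq_g}.

Better iteration counts are available if dense linear algebra is allowed. For $\Psi = 0$, the multiplicative gradient method has error $N \log p / (t+1)$ \cite{LCL,ZhaoGMG}, using full eigenvalue decompositions. The stochastic method of \cite{TCL} reaches error $\delta N$ in time $\tilde{O}(p^3/\delta^2)$. Throughout, $\tilde{O}$ hides powers of $\log p$ and $\log(1/\delta)$.

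The standard Frank-Wolfe direction cannot match this dependence on $p$. The next statement covers every step size rule, and also the fully corrective variant.

\begin{prop} \label{prop_standard}
For each $p \geq 16$ there is an instance of \eqref{eq_pr}, with $M = 2N$ and a rank-one solution, that has the following property. Let $X_0 \in \cC$ be a positive multiple of $I$. For each $t$, let $V_t$ minimize $\ip{\nabla g(X_t)}{\cdot}$ over $\cC$, and let $X_{t+1}$ be any convex combination of $X_0, V_0, \ldots, V_t$ at which $g$ is finite. Then $g(X_t) - g^\star \geq M/14$ for all $t \leq p/16$.
\end{prop}

Our replacement for this direction draws on randomized eigenvalue smoothing. Carmon, Duchi, Sidford and Tian \cite{CDST} analyze a rank-one sketch of matrix multiplicative weights through a convex spectral function, obtained by averaging over Dirichlet weights. Nesterov and Rodomanov \cite{NR} use the function $\E (u^\top B^\ell u)^{1/\ell}$, for a random unit vector $u$, together with the power method. Our potential is a three-vector version of theirs. Sketches of rank three appear in the work of Allen-Zhu and Li \cite{AL}. We also use two ideas from online learning: averaging the gradients taken at averaged iterates \cite{Cutkosky,NS}, and using the latest gradient as a prediction of the next one \cite{RS,SL}.

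The regret bounds of \cite{AL,CDST} do not suffice here. They need bounded gain matrices that are chosen independently of the current sketch. Our gain matrix is the gradient at the next iterate, which has no useful a priori bound and depends on the current sketch.

\section{Convergence Guarantee} \label{sec_main}

The method is stated in Algorithm~\ref{alg}. Its parameters depend only on the dimension:
\begin{equation}
L := \log(6d), \qquad t_0 := \lceil 500 L^2 \rceil, \qquad
\tau_t := \frac{2}{800 L + \max\{ t - t_0, 0 \}}, \qquad
m_t := \left\lceil \frac{1}{160 \tau_t} \right\rceil. \label{eq_param}
\end{equation}

\begin{algorithm}[ht]
\caption{(Frank-Wolfe with randomized power directions)}
\label{alg}
\begin{algorithmic}
\State Set $Z_0 = I/d$ and $\Wb_0 = W_0 = \nabla F(Z_0)$
\For{$t = 0, 1, 2, \ldots$}
\State $B_t = \Wb_t + 32 \tau_t W_t$
\State Draw $G_t \in \mathbb{C}^{d \times 3}$ with independent standard complex Gaussian entries
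\State $U_t = B_t^{m_t} G_t$ and $V_t = U_t U_t^H / \norm{U_t}_F^2$
\State $Z_{t+1} = (1 - \tau_t) Z_t + \tau_t V_t$
\State $W_{t+1} = \nabla F(Z_{t+1})$ and $\Wb_{t+1} = (1 - \tau_t) \Wb_t + \tau_t W_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\omega_t := d^{-1} \prod_{s < t} (1 - \tau_s)$. The iterate $Z_t \in \cD$ is $\omega_t I$ plus a positive semi-definite matrix of rank at most $3t$. In particular, $F$ is finite and differentiable at $Z_t$. Since $B_t \neq 0$, the matrix $V_t$ is defined almost surely.

The following theorem is the main result of the paper.

\begin{thm} \label{thm_main}
For every instance of \eqref{eq_g}, the matrices $X_t := X(Z_t)$ produced by Algorithm~\ref{alg} lie in $\cC$ and satisfy
\[
\E \, g(X_t) - g^\star \leq \frac{700 \, M L}{t - t_0 + 800 L} \qquad \text{for all } t \geq t_0.
\]
In particular, $O(L^2 + L/\delta)$ iterations give expected error at most $\delta M$, where $L = \log(6p + 6)$.
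\end{thm}

The bound does not involve $n$, the smallest weight, or the conditioning of the $\Phi_i$. Compared with the bound $O(M^2/t)$ of \cite{ZF}, it gains a factor of order $M / \log p$. This factor is at least $p / \log p$ once there is one photon per unknown. The rate has the same order as that of the multiplicative gradient method, while allowing a linear term and using no dense eigenvalue decomposition. On the instance of Proposition~\ref{prop_standard}, the expected error drops below $M/14$ in $O(\log^2 p)$ iterations.

A high-probability bound follows from Markov's inequality: with probability at least $1 - 2^{-k}$, the best of $k$ independent runs has error at most twice the stated bound.

For $t$ up to a constant fraction of $p$, no method that starts from a multiple of $I$ and adds positive semi-definite terms of bounded rank can improve on this rate by more than a factor $O(\log p)$.

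\begin{prop} \label{prop_rank}
There are absolute constants $c_0, C_0 > 0$ with the following property. For all integers $r \geq 1$ and $p \geq C_0 r$, some instance of \eqref{eq_pr} satisfies $g(X) - g^\star \geq c_0 M / r$ for every $X \in \cC$ of the form $X = \omega I + X'$, where $\omega \geq 0$, $X' \succeq 0$ and $\operatorname{rank} X' \leq r$.
\end{prop}

We now outline the proof of Theorem~\ref{thm_main}. The progress of a step is governed by $\ip{W_{t+1}}{V_t}$, but only $W_t$ is known when $V_t$ is chosen. The discrepancy is described by
\begin{equation}
D_t := W_t - (1 - \tau_t) W_{t+1}. \label{eq_D}
\end{equation}
Without smoothness, $\ip{D_t}{V_t}$ can be large, and we do not try to show that it is small. We use instead that $0 \preceq D_t \preceq W_t \preceq 2 \Wb_t$. Because $B_t$ contains the extra term $32 \tau_t W_t$, a drop in the gradient lowers a smoothed largest eigenvalue of $B_t$. We show that, in expectation, this decrease pays for the loss $\ip{D_t}{V_t}$. Three Gaussian vectors give the second-moment bound that is needed to handle the dependence between $D_t$ and $V_t$.

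\section{Computational Cost} \label{sec_cost}

None of the $d \times d$ matrices in Algorithm~\ref{alg} has to be formed. By \eqref{eq_F}, each of $W_t$, $\Wb_t$ and $B_t$ is a linear combination of $H, \hPhi_1, \ldots, \hPhi_n$. It is enough to store the coefficients, the numbers $\ip{\hPhi_i}{Z_t}$, and the factors $U_t$ that make up the output. Updating these numbers takes three evaluations of the map $u \mapsto (u^H \hPhi_i u)_{i \leq n}$.

Computing $U_t$ directly takes $3 m_t = O(L + t)$ products of $B_t$ with a vector. The Lanczos method reduces this to roughly its square root. The next result assumes exact arithmetic.

\begin{prop} \label{prop_lanczos}
Let $\nu_t := \tau_t \omega_{t+1}^2 / (8 \sqrt{2d})$ and $k_t := \lceil \sqrt{2 m_t \log(2/\nu_t)} \rceil + 1$. Theorem~\ref{thm_main} remains true if each column of $U_t$ is replaced by its $k_t$-step Lanczos approximation. The first $T \geq t_0$ iterations then use $O(T^{3/2} \sqrt{L + \log T})$ matrix-vector products. Hence, for $\delta \in (0,1)$, expected error $\delta M$ costs $\tilde{O}(\delta^{-3/2})$ such products.
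\end{prop}

For \eqref{eq_pr}, a product with $B_t$ amounts to one multiplication by $A$ and one by $A^H$. For the coded diffraction model of Section~\ref{sec_scale}, with bounded masks, these take $O(n \log p)$ operations. So expected error $\delta N$ is reached in $\tilde{O}(n \delta^{-3/2})$ operations, which is nearly linear in the size of the data.

\section{Discussion}

The theorem makes no statistical assumption, so it applies to any problem of the form \eqref{eq_g}. In maximum-likelihood quantum state tomography \cite{Hradil}, we have $\Psi = 0$ and $c = 1$, and the weights are observed frequencies. Then $M = 1$, and rescaling $X_t$ to unit trace can only lower the loss. For $q$ qubits, expected error $\delta$ takes $O(q^2 + q/\delta)$ rank-three updates, regardless of the number of measured copies.

Unlike the theorem of \cite{Odor}, ours concerns a randomized method with a prescribed starting point. The numerical constants are large, because they were chosen to keep the proof short, and we have not tested the method experimentally. We do not know whether the factor $\log p$ is necessary.

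\section{Proofs}

\subsection{Proof of Proposition \ref{prop_standard}}

Write $\kappa(u) := u - 1 - \log u \geq 0$. Let $n := \lfloor p/8 \rfloor$, and for $i \leq n$ let $a_i$ be the $i$-th coordinate vector and $y_i := n + i$. Take $c := N$, so that $R = N \leq 2n^2$. The matrix $x x^H$ with $x = (\sqrt{y_1}, \ldots, \sqrt{y_n}, 0, \ldots, 0)$ is feasible and optimal, and
\[
g(X) - g^\star = \sum_{i=1}^n y_i \, \kappa( X_{ii} / y_i ).
\]

Call $i \leq n$ \emph{untouched} at time $t$ if $(V_s)_{ii} = 0$ for all $s < t$. All untouched indices share one value $u$ of $(X_t)_{ii}$, and $0 < u \leq N/p \leq n/4$. The gradient $\nabla g(X_t)$ is diagonal, and its entries $1 - y_i/u$ at the untouched indices are negative and distinct. While an untouched index exists, $V_t$ is therefore supported on the coordinates where the diagonal is smallest, and at most one of these is untouched.

If $t \leq p/16$, then $t \leq n/2$, so at least $n/2$ indices are untouched. Each contributes at least $n \kappa(1/4) \geq 0.6 n$ to the error. The error is thus at least $0.3 n^2 \geq N/7 = M/14$. \qed

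\subsection{Proof of Theorem \ref{thm_main}} \label{sec_proof_main}

Fix a maximizer $Z^\star$ of $F$ on $\cD$. Put
\[
h_t := F(Z^\star) - F(Z_t) = g(X_t) - g^\star, \qquad \alpha_t := \ip{W_{t+1}}{V_t} \geq 0.
\]
Since $Z_t \succeq \omega_t I$, the quantities $h_t$, $W_t$ and $\Wb_t$ are bounded for each fixed $t$. We begin with facts that do not depend on how the directions are chosen.

\begin{lem} \label{lem_basic}
For arbitrary $V_0, V_1, \ldots \in \cD$, we have $0 \preceq D_t \preceq W_t \preceq 2 \Wb_t$, and
\begin{align}
h_{t+1} - \ip{\Wb_{t+1}}{Z^\star} &\leq (1 - \tau_t) \left( h_t - \ip{\Wb_t}{Z^\star} \right) - \tau_t \alpha_t, \label{eq_primal} \\
\tau_t \alpha_t &\leq \frac{\tau_t M}{1 - \tau_t} + h_t - h_{t+1}. \label{eq_alpha}
\end{align}
\end{lem}

\begin{proof}
This is proved in Section~\ref{sec_basic}.
\end{proof}

Next we define the smoothed largest eigenvalue. Let $\pi = (\pi_1, \ldots, \pi_d)$ have the Dirichlet distribution with all parameters equal to $3$. For an integer $\ell \geq 3$ and a matrix $B$ with eigenvalues $\lambda_1, \ldots, \lambda_d$, let
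\begin{equation}
P_\ell(B) := \E \Big[ \Big( 2d \sum_{j=1}^d \pi_j |\lambda_j|^\ell \Big)^{1/\ell} \Big]. \label{eq_P}
\end{equation}
In the next two lemmas, $B \succeq 0$ is a fixed non-zero matrix, $m \geq 1$ is an integer, $G$ is a standard complex Gaussian $d \times 3$ matrix, and
\begin{equation}
V := \frac{B^m G G^H B^m}{\norm{B^m G}_F^2}, \qquad \rho := \frac{B^{2m}}{\Tr B^{2m}}. \label{eq_Vrho}
\end{equation}

\begin{lem} \label{lem_potential}
The function $P_\ell$ has the following properties.
\begin{enumerate}
\item[(a)] It is a norm, and $\norm{\cdot} \leq P_\ell \leq (2d)^{1/\ell} \norm{\cdot}$. It is non-increasing in $\ell$, and monotone for the order $\preceq$ on positive semi-definite matrices.
\item[(b)] If $\ell = 2m + 1$ and $0 \preceq \Delta \preceq B$, then $P_\ell(B) - P_\ell(B - \Delta) \leq (2d)^{1/\ell} \ip{\Delta}{\E V}$.
\item[(c)] If $\ell = 2m + 1$ and $0 \preceq \Delta \preceq B/\ell$, then $P_\ell(B) - P_\ell(B - \Delta) \geq \frac{3}{8} \ip{\Delta}{\rho}$.
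\end{enumerate}
\end{lem}

\begin{proof}
This is proved in Section~\ref{sec_potential}.
\end{proof}

The following lemma handles the dependence between a direction and the change of gradient that it causes.

\begin{lem} \label{lem_decouple}
Let $\Phi \succeq 0$ and $s > 0$. Put $\xi := \ip{\Phi}{V}$ and $\bar{\xi} := \ip{\Phi}{\rho}$. Then
\[
\E \, \xi \leq 8 \bar{\xi} \qquad \text{and} \qquad \E \, \frac{\xi^2}{\xi + s} \leq 8 \bar{\xi} \; \E \, \frac{\xi}{\xi + s}.
\]
\end{lem}

\begin{proof}
This is proved in Section~\ref{sec_decouple}.
\end{proof}

Now set $\ell_t := 2 m_t + 1$, $\beta_t := 32 \tau_t (1 - \tau_t)^2 - \tau_t$ and $\varepsilon_t := 90 L \tau_t$. Our Lyapunov function is
\begin{equation}
\Gamma_t := P_{\ell_t} ( \Wb_t + \beta_t W_t ) - \ip{\Wb_t}{Z^\star} + (1 + \varepsilon_t) h_t. \label{eq_Gamma}
\end{equation}
Since $\beta_t \geq 0$, Lemma~\ref{lem_potential}(a) shows that the first term is at least $\norm{\Wb_t} \geq \ip{\Wb_t}{Z^\star}$. Therefore
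\begin{equation}
\Gamma_t \geq (1 + \varepsilon_t) h_t \geq h_t. \label{eq_dominate}
\end{equation}

\begin{lem} \label{lem_step}
Fix arbitrary $V_0, \ldots, V_{t-1} \in \cD$, and generate $V_t$ as in Algorithm~\ref{alg}. With $\E_t$ denoting expectation over $G_t$,
\[
\E_t \Gamma_{t+1} \leq \left( 1 - \tfrac{4}{5} \tau_t \right) \Gamma_t + 91 M L \tau_t^2.
\]
\end{lem}

\begin{proof}
This is proved in Section~\ref{sec_step}.
\end{proof}

We finish the proof using only the weaker recursion
\begin{equation}
\E \Gamma_{t+1} \leq \left( 1 - \tfrac{4}{5} \tau_t \right) \E \Gamma_t + 100 M L \tau_t^2. \label{eq_rec}
\end{equation}
At the starting point, $W_0 = H + d \sum_i \eta_i \hPhi_i / \Tr \hPhi_i$, so $\norm{W_0} \leq dM$. Concavity gives
\[
h_0 \leq \ip{W_0}{Z^\star - Z_0} \leq \ip{W_0}{Z^\star} \leq dM.
\]
The parameter estimates \eqref{eq_num1}--\eqref{eq_num3} below give $(1 + \beta_0)(2d)^{1/\ell_0} \leq 1 + \varepsilon_0 \leq 5/4$. Hence $\Gamma_0 \leq (1 + 2\varepsilon_0) dM \leq 2dM$.

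For $t \leq t_0$ the step size equals $\tau_0 = 1/(400L)$, and $\frac{4}{5} \tau_0 t_0 \geq L$. Iterating \eqref{eq_rec} gives
\[
\E \Gamma_{t_0} \leq 2 d M e^{-L} + 125 M L \tau_0 = \frac{M}{3} + \frac{5M}{16} \leq \frac{7M}{8} = 350 M L \tau_{t_0}.
\]
For $t \geq t_0$, we have $\tau_{t+1} = \tau_t / (1 + \tau_t/2) \geq \tau_t - \tau_t^2/2$. If $\E \Gamma_t \leq 350 M L \tau_t$, then \eqref{eq_rec} yields
\[
\E \Gamma_{t+1} \leq M L \left( 350 \tau_t - 180 \tau_t^2 \right) \leq 350 M L \tau_{t+1}.
\]
By induction and \eqref{eq_dominate}, $\E h_t \leq 350 M L \tau_t$ for all $t \geq t_0$. This is the claimed bound. \qed

\subsection{Proof of Lemma \ref{lem_basic}} \label{sec_basic}

Write $\tau := \tau_t$, $z_i := \ip{\hPhi_i}{Z_t} > 0$, $\xi_i := \ip{\hPhi_i}{V_t} \geq 0$ and $s_i := (1 - \tau) z_i / \tau$. Since $\ip{\hPhi_i}{Z_{t+1}} = (1 - \tau) z_i + \tau \xi_i$, formulas \eqref{eq_F} and \eqref{eq_D} give
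\begin{equation}
D_t = \tau H + \sum_{i=1}^n \frac{\eta_i}{z_i} \, \frac{\xi_i}{\xi_i + s_i} \, \hPhi_i. \label{eq_Dformula}
\end{equation}
Thus $0 \preceq D_t \preceq W_t$. The first inequality says that $W_t \succeq (1 - \tau) W_{t+1}$; a scalar form of it is used in \cite{Odor}.

We have $\Wb_0 \succeq W_0/2$. If $\Wb_t \succeq W_t/2$, then
\[
\Wb_{t+1} \succeq \left( \tfrac{1}{2} (1 - \tau)^2 + \tau \right) W_{t+1} \succeq \tfrac{1}{2} W_{t+1}.
\]
This proves the matrix inequalities.

By concavity, $h_{t+1} - h_t \leq \ip{W_{t+1}}{Z_t - Z_{t+1}}$. Moreover, $(1 - \tau)(Z_t - Z_{t+1}) = \tau (Z_{t+1} - V_t)$. Hence
\begin{equation}
(1 - \tau)(h_{t+1} - h_t) \leq \tau \ip{W_{t+1}}{Z_{t+1}} - \tau \alpha_t. \label{eq_conc}
\end{equation}
Concavity also gives $\tau h_{t+1} \leq \tau \ip{W_{t+1}}{Z^\star - Z_{t+1}}$. Adding this to \eqref{eq_conc}, we get
\[
h_{t+1} - (1 - \tau) h_t \leq \tau \ip{W_{t+1}}{Z^\star} - \tau \alpha_t.
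\]
This is \eqref{eq_primal}, by the update rule for $\Wb_{t+1}$.

Finally, $\ip{W_{t+1}}{Z_{t+1}} = \ip{H}{Z_{t+1}} + N \leq M$. Dividing \eqref{eq_conc} by $1 - \tau$ and using $\alpha_t \geq 0$ gives \eqref{eq_alpha}. \qed

\subsection{Proof of Lemma \ref{lem_potential}} \label{sec_potential}

We use two results from matrix analysis.
\begin{itemize}
\item \cite{Lewis} Let $\phi : \mathbb{R}^d \to \mathbb{R}$ be convex and invariant under permutations. Then $B \mapsto \phi(\lambda(B))$ is convex on Hermitian matrices. If $\phi$ is differentiable at $\lambda(B)$, this function is differentiable at $B$, and its gradient in an eigenbasis of $B$ is $\diag(\nabla \phi(\lambda(B)))$.
\item \cite{LT} (Lieb--Thirring inequality) If $B, K \succeq 0$ and $\ell$ is a positive integer, then $\Tr [ (B^{1/2} K B^{1/2})^\ell ] \leq \Tr (B^\ell K^\ell)$.
\end{itemize}

We also need two facts about $\pi$. First, $\pi_1$ has the distribution $\mathrm{Beta}(3, 3d - 3)$. Second, reweighting the law of $\pi$ by the density $d \cdot \pi_j$ gives the Dirichlet law whose $j$-th parameter is raised to $4$. Writing $\E^{(j)}$ for expectation under that law, we have
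\begin{equation}
\E \, \pi_1^{-1} = \frac{3d - 1}{2} \leq 2d, \qquad \E^{(j)} \pi_k \leq \frac{4}{3d + 1} \leq \frac{4}{3d} \quad \text{for all } j, k. \label{eq_dir}
\end{equation}

\emph{Part (a).} Let $\phi(\lambda)$ be the right side of \eqref{eq_P}, and let $Y_\ell := 2d \sum_j \pi_j |\lambda_j|^\ell$. The function $\phi$ is an average of weighted $\ell$-norms, and it is invariant under permutations. So $P_\ell$ is convex and absolutely homogeneous. It is monotone on positive semi-definite matrices, because ordered eigenvalues are monotone.

For the remaining claims, scale so that $|\lambda_1| = \max_j |\lambda_j| = 1$. Then $2d \pi_1 \leq Y_\ell \leq 2d$. By Jensen's inequality and \eqref{eq_dir},
\[
1 \leq \left( \E \, (2d\pi_1)^{-1} \right)^{-1/\ell} \leq \E \, (2d\pi_1)^{1/\ell} \leq \E \, Y_\ell^{1/\ell} \leq (2d)^{1/\ell}.
\]
This gives both bounds on $P_\ell$, and shows that it is a norm. If $\ell' \geq \ell$, then $Y_{\ell'} \leq Y_\ell$, so
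\[
\E \, Y_{\ell'}^{1/\ell'} \leq \E \, Y_\ell^{1/\ell'} \leq \big( \E \, Y_\ell^{1/\ell} \big)^{\ell/\ell'} \leq \E \, Y_\ell^{1/\ell}.
\]
The last step uses $\E \, Y_\ell^{1/\ell} \geq 1$.

\emph{Part (b).} The law of $G$ is unitarily invariant, so we may take $B = \diag(\lambda)$. The squared row norms of $G$, divided by $\norm{G}_F^2$, have the law of $\pi$, and we identify them with $\pi$. Changing the sign of one row of $G$ shows that $\E V$ is diagonal. Since $2m = \ell - 1$,
\begin{equation}
(\E V)_{jj} = \E \, \frac{\pi_j \lambda_j^{\ell - 1}}{\sum_k \pi_k \lambda_k^{\ell - 1}}. \label{eq_EV}
\end{equation}
The partial derivatives of $Y_\ell^{1/\ell}$ are bounded by $(2d)^{1/\ell}$. So we may differentiate under the expectation, and $\phi$ is continuously differentiable away from $0$, with
\begin{equation}
\partial_j \phi(\lambda) = (2d)^{1/\ell} \, \E \, \frac{\pi_j \lambda_j^{\ell - 1}}{\left( \sum_k \pi_k \lambda_k^\ell \right)^{(\ell - 1)/\ell}}. \label{eq_grad}
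\end{equation}
By the power mean inequality, the denominator in \eqref{eq_grad} is at least the one in \eqref{eq_EV}. Hence $\nabla P_\ell(B) \preceq (2d)^{1/\ell} \, \E V$. Part (b) now follows from the convexity bound $P_\ell(B) - P_\ell(B - \Delta) \leq \ip{\nabla P_\ell(B)}{\Delta}$.

\emph{Part (c).} By \eqref{eq_dir}, $\E^{(j)} Y_\ell \leq \frac{8}{3} \norm{B}_\ell^\ell$. Rewriting \eqref{eq_grad} and applying Jensen's inequality, we get
\[
\partial_j \phi(\lambda) = 2 \lambda_j^{\ell - 1} \, \E^{(j)} Y_\ell^{-(\ell - 1)/\ell}
\geq 2 \lambda_j^{\ell - 1} \left( \tfrac{8}{3} \norm{B}_\ell^\ell \right)^{-(\ell - 1)/\ell}
\geq \frac{3}{4} \, \frac{\lambda_j^{\ell - 1}}{\norm{B}_\ell^{\ell - 1}}.
\]
Thus $\nabla P_\ell \succeq \frac{3}{4} \nabla \norm{\cdot}_\ell$ at every non-zero positive semi-definite matrix. Integrating along the segment from $B - \Delta$ to $B$ gives
\begin{equation}
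P_\ell(B) - P_\ell(B - \Delta) \geq \tfrac{3}{4} \left( \norm{B}_\ell - \norm{B - \Delta}_\ell \right). \label{eq_compare}
\end{equation}

As $0 \preceq \Delta \preceq B/\ell$, we can write $\Delta = B^{1/2} J B^{1/2}$ with $0 \preceq J \preceq I/\ell$. For $0 \leq x \leq 1/\ell$, we have $(1 - x)^\ell \leq (1 + \ell x)^{-1} \leq 1 - \ell x/2$. The Lieb--Thirring inequality therefore yields
\[
\Tr [ (B - \Delta)^\ell ] \leq \Tr [ B^\ell (I - J)^\ell ] \leq \Tr B^\ell - \frac{\ell}{2} \Tr (B^{\ell - 1} \Delta).
\]
By the concavity of $x \mapsto x^{1/\ell}$, and because $\norm{B}_\ell^{\ell - 1} \leq \norm{B}_{\ell - 1}^{\ell - 1} = \Tr B^{\ell - 1}$,
\[
\norm{B}_\ell - \norm{B - \Delta}_\ell \geq \frac{\Tr (B^{\ell - 1} \Delta)}{2 \norm{B}_\ell^{\ell - 1}} \geq \frac{1}{2} \ip{\Delta}{\rho}.
\]
Together with \eqref{eq_compare}, this proves (c). \qed

\subsection{Proof of Lemma \ref{lem_decouple}} \label{sec_decouple}

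We first show that
\begin{equation}
\E \, \xi \geq \tfrac{3}{4} \bar{\xi}, \qquad \E \, \xi^2 \leq 6 \bar{\xi}^2. \label{eq_moments}
\end{equation}
In an eigenbasis of $B$, both $\E V$ and $\rho$ are diagonal. By \eqref{eq_EV}, Jensen's inequality and \eqref{eq_dir},
\[
(\E V)_{jj} = \frac{\lambda_j^{2m}}{d} \, \E^{(j)} \frac{1}{\sum_k \pi_k \lambda_k^{2m}} \geq \frac{3}{4} \rho_{jj}.
\]
So $\E V \succeq \frac{3}{4} \rho$, which gives the first inequality.

For the second, let $K := \rho^{1/2} \Phi \rho^{1/2}$, whose trace is $\bar{\xi}$. Then $\xi = S_1 / S_2$, where $S_1 := \Tr (G^H K G)$ and $S_2 := \Tr (G^H \rho G)$. Hence
\[
\E \, \xi^2 = \int_0^\infty u \, \E \left[ S_1^2 e^{-u S_2} \right] \mathrm{d}u.
\]
Multiplying the density of $G$ by $e^{-u S_2}$ gives $\det(I + u\rho)^{-3}$ times the density of three independent complex Gaussian columns with covariance $\Sigma := (I + u\rho)^{-1} \preceq I$. Let $K_u := \Sigma^{1/2} K \Sigma^{1/2} \succeq 0$, so that $\Tr K_u \leq \bar{\xi}$. Under the new law, $S_1$ has mean $3 \Tr K_u$ and variance $3 \Tr K_u^2$. Its second moment is thus at most $12 \bar{\xi}^2$. Also, $\det(I + u\rho) \geq 1 + u \Tr \rho = 1 + u$. It follows that
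\[
\E \, \xi^2 \leq 12 \bar{\xi}^2 \int_0^\infty \frac{u}{(1 + u)^3} \, \mathrm{d}u = 6 \bar{\xi}^2.
\]
This proves \eqref{eq_moments}. With fewer than three columns, the integral would diverge.

If $\bar{\xi} = 0$, then $\xi = 0$ almost surely, and the lemma holds. Otherwise let $\mu := \E \xi^2 / \E \xi$. By \eqref{eq_moments}, $\E \xi \leq \mu \leq 8 \bar{\xi}$, which is the first claim. Under the probability law with density $\xi / \E \xi$, the mean of $\xi$ is $\mu$. Apply Jensen's inequality under this law to the concave function $x/(x+s)$ and to the convex function $1/(x+s)$. This gives
\[
\E \, \frac{\xi^2}{\xi + s} \leq \frac{\mu \, \E \xi}{\mu + s}, \qquad \E \, \frac{\xi}{\xi + s} \geq \frac{\E \xi}{\mu + s}.
\]
The second claim follows, since $\mu \leq 8 \bar{\xi}$. \qed

\subsection{Proof of Lemma \ref{lem_step}} \label{sec_step}

We drop the index $t$ from $\tau, \ell, \beta, \varepsilon, B, D, V$, and put $\theta := 32\tau$. Let $\rho$ be as in \eqref{eq_Vrho}, with $m = m_t$.

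\emph{The parameters.} Since $L \geq \log 12$, we have $\tau \leq 1/(400L) < 1/990$. By \eqref{eq_param},
\begin{equation}
\frac{1}{80\tau} \leq \ell \leq \frac{1}{80\tau} + 3 \leq \frac{1}{64\tau} = \frac{1}{2\theta}. \label{eq_num1}
\end{equation}
We have $1 + \log(2d) \leq L$ and $80 L \tau \leq 1/5$. Also, $e^x \leq 1 + 9x/8$ on $[0, 1/5]$. Hence
\begin{equation}
(2d)^{1/\ell} (1 + 1/\ell) \leq e^{L/\ell} \leq e^{80 L \tau} \leq 1 + \varepsilon \leq 5/4. \label{eq_num2}
\end{equation}
From $\beta = \theta (1 - \tau)^2 - \tau$, we get
\begin{equation}
0 \leq \beta \leq \theta \leq 1/\ell, \qquad \theta - \beta = \tau + \theta \tau (2 - \tau) \leq \tau (1 + 1/\ell). \label{eq_num3}
\end{equation}
The sequence $\tau_t$ is non-increasing, and $x \mapsto 32 x (1 - x)^2 - x$ is increasing on $[0, 1/990]$. So $\ell_{t+1} \geq \ell$, $\beta_{t+1} \leq \beta$ and $\varepsilon_{t+1} \leq \varepsilon$. By Lemma~\ref{lem_potential}(a),
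\begin{equation}
\Gamma_{t+1} \leq P_\ell ( \Wb_{t+1} + \beta W_{t+1} ) - \ip{\Wb_{t+1}}{Z^\star} + (1 + \varepsilon) h_{t+1}. \label{eq_freeze}
\end{equation}

\emph{The potential.} The definition of $\beta$ gives the identity
\[
\Wb_{t+1} + \beta W_{t+1} = (1 - \tau) \left[ \Wb_t + \theta (1 - \tau) W_{t+1} \right] = (1 - \tau) (B - \theta D).
\]
By Lemma~\ref{lem_basic} and \eqref{eq_num1}, $0 \preceq \theta D \preceq 2\theta \Wb_t \preceq B/\ell$ for every value of $V$. Lemma~\ref{lem_potential}(c) is a deterministic inequality, so it applies to $\Delta = \theta D$ and gives
\begin{equation}
P_\ell ( \Wb_{t+1} + \beta W_{t+1} ) \leq (1 - \tau) \left[ P_\ell(B) - 12 \tau \ip{D}{\rho} \right]. \label{eq_down}
\end{equation}

Next, apply Lemma~\ref{lem_potential}(b) with $\Delta = (\theta - \beta) W_t$, which does not depend on $G_t$. Using \eqref{eq_num2}, \eqref{eq_num3} and $W_t = (1 - \tau) W_{t+1} + D$, we obtain
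\begin{align}
P_\ell(B) &\leq P_\ell ( \Wb_t + \beta W_t ) + (1 + \varepsilon) \tau \, \E_t \ip{W_t}{V} \notag \\
&\leq P_\ell ( \Wb_t + \beta W_t ) + (1 + \varepsilon) \tau \, \E_t \alpha_t + \tfrac{5}{4} \tau \, \E_t \ip{D}{V}. \label{eq_up}
\end{align}

Now apply Lemma~\ref{lem_decouple} to each term of \eqref{eq_Dformula}: its first claim with $\Phi = H$, and its second claim with $\Phi = \hPhi_i$ and $s = s_i$. The numbers $z_i$ and $s_i$ do not depend on $G_t$, so
\[
\E_t \ip{D}{V} \leq 8 \, \E_t \ip{D}{\rho}.
\]
The last term of \eqref{eq_up} is therefore at most $10 \tau \, \E_t \ip{D}{\rho}$. It is absorbed by the negative term in \eqref{eq_down}, and we conclude that
\begin{equation}
\E_t P_\ell ( \Wb_{t+1} + \beta W_{t+1} ) \leq (1 - \tau) P_\ell ( \Wb_t + \beta W_t ) + (1 + \varepsilon) \tau \, \E_t \alpha_t. \label{eq_dual}
\end{equation}

\emph{The recursion.} Substitute \eqref{eq_dual} and \eqref{eq_primal} into \eqref{eq_freeze}, and then use \eqref{eq_alpha}:
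\begin{align*}
\E_t \Gamma_{t+1} &\leq (1 - \tau) ( \Gamma_t - \varepsilon h_t ) + \varepsilon \, \E_t [ \tau \alpha_t + h_{t+1} ] \\
&\leq (1 - \tau) \Gamma_t + \tau \varepsilon h_t + \frac{\varepsilon \tau M}{1 - \tau}.
\end{align*}
By \eqref{eq_dominate} and $\varepsilon \leq 1/4$, we have $\varepsilon h_t \leq \Gamma_t / 5$. Finally, $\varepsilon / (1 - \tau) \leq 91 L \tau$. \qed

\subsection{Proof of Proposition \ref{prop_rank}}

Let $\gamma := e^{-8}/1024$ and $k := \lceil r / (2\gamma) \rceil$, and suppose that $p \geq 2k$. Let $a_1, \ldots, a_n$ be the $n = 4^k$ vectors whose first $k$ entries lie in $\{ \pm \sqrt{1/2}, \pm \sqrt{3/2} \}$ and whose other entries vanish. Take $y_i = 1$ and $c = 1$. Then $\Psi = n \Pi$, where $\Pi$ projects onto the first $k$ coordinates, and $M = 2n$. With $a$ drawn uniformly from these vectors and $\kappa(u) = u - 1 - \log u$,
\[
g(X)/n - 1 = \E \, \kappa(\zeta), \qquad \zeta := a^\top X a.
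\]

For $X = \Pi/k$, the variable $\zeta \geq 1/2$ has mean $1$ and variance $1/(4k)$. Since $\kappa(u) \leq (u - 1)^2/u$, we get $g^\star/n - 1 \leq 1/(2k) \leq \gamma/r$.

Now let $X = \omega I + X'$ be as in the statement, and let $Y = \omega I_k + Y'$ be the real part of its leading $k \times k$ block. Then $Y' \succeq 0$ has rank at most $2r$, and $\omega k \leq 1/2$. The first $k$ entries of $a$ are independent and symmetric, and their squares have mean $1$ and variance $1/4$. Hence
\[
\E \zeta = \Tr Y \leq 1, \qquad \operatorname{Var} \zeta = 2 \sum_{j \neq l} Y_{jl}^2 + \frac{1}{4} \sum_j Y_{jj}^2 \geq \frac{1}{4} \norm{Y}_F^2.
\]
If $\Tr Y \leq 3/4$, then $\E (\zeta - 1)^2 \geq 1/16$. Otherwise $\Tr Y' \geq 1/4$, and so $\norm{Y}_F^2 \geq \norm{Y'}_F^2 \geq 1/(32r)$. In both cases, $\E (\zeta - 1)^2 \geq 1/(128r)$.

Each non-zero entry of $a$ is a polynomial of degree two in two uniform signs. So $\zeta - 1$ has degree at most four in $2k$ independent uniform signs. A real polynomial $f$ of degree at most $q$ in such signs satisfies $(\E f^2)^{1/2} \leq e^q \, \E |f|$ \cite[Theorem~9.22]{OD}. Using $\kappa(u) \geq (\sqrt{u} - 1)^2$ and the Cauchy--Schwarz inequality, we find
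\[
\E \, \kappa(\zeta) \geq \frac{( \E |\zeta - 1| )^2}{\E ( \sqrt{\zeta} + 1 )^2} \geq \frac{e^{-8}}{4} \, \E (\zeta - 1)^2 \geq \frac{2\gamma}{r}.
\]
Thus $g(X) - g^\star \geq \gamma n / r$. The proposition holds with $c_0 = \gamma/2$ and $C_0 = 2 + 1/\gamma$. \qed

\subsection{Proof of Proposition \ref{prop_lanczos}}

Fix the first $t$ iterations of the inexact algorithm. Drop the index $t$ from $B, G, m, k, \nu, \tau$, and write $\omega := \omega_{t+1}$. Let $U, V$ be the exact quantities, and let $\tilde{U}, \tilde{V}$ be their approximations computed from the same $G$. If $\tilde{U} = 0$, take $\tilde{V}$ to be any rank-one element of $\cD$.

Started at a vector $v$, the Lanczos method builds a matrix $Q$ whose columns are an orthonormal basis of the span of $v, Bv, \ldots, B^{k-1} v$. It approximates $f(B) v$ by $Q f(Q^H B Q) Q^H v$. This is exact for polynomials $f$ of degree less than $k$, and the spectrum of $Q^H B Q$ lies in $[0, \norm{B}]$. By \cite[Theorem~3.3]{SV}, some polynomial of degree less than $k$ approximates $x^m$ on $[-1, 1]$ within $2 \exp(-(k-1)^2/(2m)) \leq \nu$. Applying it to $B/\norm{B}$ and to $Q^H B Q / \norm{B}$, for each column of $G$, gives
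\[
\norm{\tilde{U} - U}_F \leq 2 \nu \norm{B}^m \norm{G}_F.
\]
On the other hand, $\norm{U}_F \geq \norm{B}^m \sqrt{\pi_1} \, \norm{G}_F$, where $\pi_1$ is the share of $\norm{G}_F^2$ along a fixed leading eigenvector of $B$. Normalizing at most doubles the relative error, and forming the outer product at most doubles it again. Therefore, by \eqref{eq_dir},
\begin{equation}
\E_t \norm{\tilde{V} - V}_* \leq 4 \, \E_t \frac{\norm{\tilde{U} - U}_F}{\norm{U}_F} \leq 8 \nu \, \E \, \pi_1^{-1/2} \leq 8 \nu \sqrt{2d} = \tau \omega^2. \label{eq_inexact}
\end{equation}

Both candidates for $Z_{t+1}$ lie in the convex set $\{ Z \in \cD : Z \succeq \omega I \}$, and their distance in nuclear norm is $\tau \norm{\tilde{V} - V}_*$. On this set, $\ip{\hPhi_i}{Z} \geq \omega \norm{\hPhi_i}$. So \eqref{eq_F} gives
\[
|F(Z) - F(Z')| \leq \frac{M}{\omega} \norm{Z - Z'}_*, \qquad \norm{\nabla F(Z) - \nabla F(Z')} \leq \frac{M}{\omega^2} \norm{Z - Z'}_*.
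\]
In $\Gamma_{t+1}$, the matrix $W_{t+1}$ has coefficient $\tau + \beta_{t+1} \leq 32\tau$ inside the norm $P_{\ell_{t+1}} \leq \frac{5}{4} \norm{\cdot}$, and coefficient $\tau$ in the linear term. The coefficient of $h_{t+1}$ is at most $5/4$. Replacing $V$ by $\tilde{V}$ thus changes $\Gamma_{t+1}$ by at most
\[
\left( 41 \tau + \tfrac{5}{4} \right) \frac{M \tau}{\omega^2} \norm{\tilde{V} - V}_* \leq \frac{2 M \tau}{\omega^2} \norm{\tilde{V} - V}_*.
\]
By \eqref{eq_inexact}, the expected change is at most $2 M \tau^2 \leq M L \tau^2$. Lemma~\ref{lem_step} allows arbitrary earlier directions, so \eqref{eq_rec} holds for the inexact algorithm. The rest of Section~\ref{sec_proof_main} applies without change.

It remains to count the products. From \eqref{eq_param}, $m_t = O(L + t)$ and $\sum_{s \leq t} \tau_s = O(L + \log(t+1))$. Hence $\log(2/\nu_t) = O(L + \log(t+1))$. For $t < T$ and $T \geq t_0$, this gives $k_t = O(\sqrt{T (L + \log T)})$. Summing $3 k_t$ over $t < T$ proves the claim. \qed

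\end{document}
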